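\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}

\title[A Short Proof for Adapted Decimation]{Adapted Decimation on Unitarily Generated Frames: A Short Proof and Three Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Decimation compresses the output of a $\Sigma\Delta$ quantizer while keeping its order of accuracy. Lin's adapted decimation theorem gives such a result in every order $r$ for unitarily generated frames in $\CC^k$ with integer frequencies in $[-\eta/2,\eta/2]$, where $\eta\geq 3rk$ is the number of stored samples and divides the frame size. We give a short, self-contained proof based on moving averages and Parseval's identity. For $r\geq2$ we obtain Lin's error estimate, constant included, under the original hypotheses and with fewer bits. Three details of the original statement are false, as we show by examples, and we prove them in corrected form. For $r=1$, the frequencies $\pm\eta/2$ must not both occur, and the error constant must be changed in high dimensions. For every $r$, the constant in the bit-rate estimate must be changed. All decay rates are preserved.
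\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
In analog-to-digital conversion, the samples of a signal are replaced by elements of a finite alphabet. A $\Sigma\Delta$ quantizer of order $r$ does this so that the quantization error is the $r$-th difference of an auxiliary sequence. If that sequence stays bounded, a bandlimited function can be recovered with an error that decays like the $r$-th power of the sampling period \cite{DD}.

Storing every quantized sample is expensive. Decimation takes repeated local averages of these samples and keeps only a sparse subsequence \cite{Candy}. Daubechies and Saab \cite{DS} proved that, for bandlimited functions and stable one-bit schemes, the error then decays exponentially in the bit-rate.

\subsection{Motivation}
Lin carried this result over to a class of unitarily generated finite frames, first for $r\leq2$ in \cite{Lin18} and then, by means of \emph{adapted decimation}, for all $r$ in \cite[Theorem 3.5]{Lin19}. The proof of the latter theorem expands the decimated frame into a main term and $2r$ residual terms, and computes their cancellations with an auxiliary double sequence. It then estimates both a lower frame bound and a higher order frame variation, using results of \cite{Lin18}.

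We show that the expansion, the cancellations, and the variation estimate can all be omitted. Adapted decimation is a sub-sampled moving average. From its $r$-th output on, it therefore just multiplies each frequency by a scalar. Parseval's identity gives a lower frame bound, and this bound is strong enough that the trivial estimate of the quantization noise finishes the proof.

\subsection{Results and Outline}
Our result is Theorem \ref{main}. It concerns unitarily generated frames of $m=\rho\eta$ vectors in $\CC^k$, with $\eta\geq3rk$ and integer frequencies in $[-\eta/2,\eta/2]$. When $r=1$, at most one endpoint of this interval may be a frequency. For stable schemes and fixed $\eta$, the theorem gives an error of order $\rho^{-r}$, which is exponentially small in the number of stored bits. It contains Lin's theorem except at three points where that theorem is false as printed; these are listed in Remark \ref{comparison}.

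Section \ref{prelim} fixes the setting and discusses earlier work. Section \ref{contri} states the theorem, and Section \ref{proofs} proves it without using any outside result. Appendix \ref{examples} gives the three counterexamples and is not needed for the proof.

\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{$\Sigma\Delta$ Quantization on Finite Frames}
We identify a finite frame for $\CC^k$ with its analysis operator, so a matrix $E$ with $k$ columns is a frame when it is injective. Its canonical dual is $E^\dagger=(E^*E)^{-1}E^*$. We have $E^\dagger E=I$, and $\|E^\dagger\|_2$ is the least $M$ such that $\|x\|_2\leq M\|Ex\|_2$ for all $x$.

Let $Z$ be the shift $(w_1,w_2,\dots)\mapsto(0,w_1,w_2,\dots)$ on $\CC^m$ or $\CC^\eta$, as the context requires, and let $\Delta=I-Z$. The mid-rise alphabet of length $2L$ and gap $\delta$ is
\[
\mathscr A=\mathscr A_0+\imath\mathscr A_0,\qquad
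\mathscr A_0=\{(2j+1)\delta/2:\ -L\leq j\leq L-1\}.
\]
From samples $y\in\CC^m$, an $r$-th order $\Sigma\Delta$ scheme produces $q\in\mathscr A^m$ and $u\in\CC^m$ with
\begin{equation}\label{sd}
y-q=\Delta^ru.
\end{equation}
The scheme is \emph{stable} if $\|u\|_\infty$ is bounded independently of $m$. The \emph{greedy} scheme chooses each $q_n$ in turn to minimize $|u_n|$, with a fixed rule for ties. Our estimates hold for every solution of \eqref{sd}.

\subsection{Unitarily Generated Frames}\label{ugf}
Let $\Omega\in\CC^{k\times k}$ be Hermitian, with eigenvalues $\lambda_j$, also called frequencies, and orthonormal eigenvectors $v_j$. Let $\phi_0\in\CC^k$ be a unit vector. A frame of the form $\phi_n=e^{2\pi\imath\Omega n/m}\phi_0$, $1\leq n\leq m$, is a \emph{unitarily generated frame} (UGF). Its analysis operator $\Phi$ has rows $\phi_n^*$. Set
\[
C_{\phi_0}=\min_j|\langle\phi_0,v_j\rangle|^2\leq\frac1k,
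\qquad e_\lambda=\big(e^{-2\pi\imath\lambda n/m}\big)_{n=1}^m.
\]
Expanding $x$ in the eigenvectors gives
\begin{equation}\label{expand}
\Phi x=\sum_{j=1}^kb_je_{\lambda_j},\qquad
b_j=\langle x,v_j\rangle\langle v_j,\phi_0\rangle,\qquad
\|b\|_2^2\geq C_{\phi_0}\|x\|_2^2.
\end{equation}

Since $\Phi$ is injective, the $\lambda_j$ are distinct modulo $m$. Suppose that they are integers in $[-\eta/2,\eta/2]$ and that $m=\rho\eta$. Then they are also distinct modulo $\eta$, unless both $\eta/2$ and $-\eta/2$ occur. We call this exception the \emph{aliased case}. It requires $\rho\geq2$.

\subsection{Perspective and Prior Works}

\subsubsection{Finite Frames}
Error estimates through frame variation are due to Benedetto, Powell, and Y{\i}lmaz \cite{BPY}. Sobolev duals \cite{BLPY} give higher order decay for suitable frames, and Iwen and Saab \cite{IS} obtained exponential decay in the bit-rate by random encoding. Our lower frame bound uses the familiar fact that a few erased samples carry only a small part of the energy of a sparse trigonometric sum; see \cite{DoSt, GKK}.

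\subsubsection{Decimation}
The identity between a cascade of integrators and differences and an iterated moving average underlies Hogenauer's filters \cite{Hog}. The same weights appear in the condensation operator of Huynh and Saab \cite{HS}. Treating the average as a Fourier multiplier of modulus at least $2/\pi$ and counting its possible outputs is the method of \cite{DS}, used for finite frames in \cite{Lin18}.

Two further ideas come from \cite[Lemma 4.1 and Proposition 4.12]{Lin19}: moving differences past the sub-sampling, and passing to rows unaffected by the boundary. That paper keeps $k$ such rows, and the resulting matrix is singular if two frequencies agree modulo $k$. We keep all rows from the $r$-th on, which avoids this difficulty and makes the variation estimate unnecessary. In the aliased case we also use a discrete form of the reproduction of linear functions by B-splines \cite{Sch}. Everything we need is proved below.

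\subsection{Notation}
\begin{itemize}
\item $\rho$ is the block size and $\eta=m/\rho$ is the number of stored samples.
\item $D_\rho:\CC^m\to\CC^\eta$ is the sub-sampling operator, $(D_\rho w)_s=w_{s\rho}$.
\item $P=\{0,\dots,\rho-1\}^r$, and $|a|=a_1+\dots+a_r$ for $a\in P$.
\item Logarithms are taken to base $2$.
\end{itemize}

\section{Contributions}\label{contri}

\subsection{Past Result: Adapted Decimation}

\begin{definition}[\cite{Lin19}]
For $\rho\mid m$, the adapted decimation operator is
\[
A_r=\rho^{-r}D_\rho\bar\Delta_\rho^r\Delta^{-r}.
\]
Here $(\bar\Delta_\rho w)_\rho=w_\rho$, and $(\bar\Delta_\rho w)_n=w_n-w_{n-\rho}$ for $n\neq\rho$, with indices modulo $m$.\footnote{This is the matrix defined in \cite[Lemma 4.7]{Lin18} and used in the proofs of \cite{Lin19}. The entries displayed in \cite[Definition 3.3]{Lin19} have an extra factor $1/\rho$ and a reversed shift.}
\end{definition}

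Theorem 3.5 of \cite{Lin19} considers a UGF with nonzero eigenvalues such that
\begin{equation}\label{hyp}
\rho\mid m,\qquad \eta\geq3rk,\qquad
\{\lambda_j\}_{j=1}^k\subset[-\eta/2,\eta/2]\cap\ZZ,\qquad C_{\phi_0}>0.
\end{equation}
It asserts that $(A_rq)_s$ depends only on $q_1,\dots,q_{s\rho}$, that $A_r\Phi$ is a frame, and that $A_rq$ can be stored in $\mathscr R_0$ bits. It also bounds the reconstruction error by $K_0\|u\|_\infty\rho^{-r}$ and by $C_0\|u\|_\infty2^{-\mathscr R_0/(2\eta)}$, where
\[
\mathscr R_0=2\eta\log\big(2L(2m)^r\big),\qquad
K_0=\frac{4(\pi^2\eta)^r}{k\eta C_{\phi_0}},\qquad
C_0=\frac{8L(2\pi^2)^r}{k\eta C_{\phi_0}}.
\]

\subsection{Main Result}

\begin{theorem}\label{main}
Let $r\in\NN$ and let $\Phi$ be a UGF satisfying \eqref{hyp}. If $r=1$, exclude the aliased case. Put
\[
K=\begin{cases}
5r^2\pi^r\sqrt{\eta/C_{\phi_0}}&\text{in the aliased case},\\[2pt]
\pi^r\sqrt{3/(2C_{\phi_0})}&\text{otherwise}.
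\end{cases}
\]
Let $x\in\CC^k$, and let $q\in\mathscr A^m$ and $u$ satisfy \eqref{sd} with $y=\Phi x$.
\begin{itemize}
\item[(a)] {\bf Recursivity:} $(A_rq)_s$ is a fixed linear combination of $q_1,\dots,q_{s\rho}$.
\item[(b)] {\bf Signal reconstruction:} $A_r\Phi$ is a frame.
\item[(c)] {\bf Error estimate:} For $F=(A_r\Phi)^\dagger A_r$,
\[
\mathscr E:=\|x-Fq\|_2\leq K\|u\|_\infty\rho^{-r}.
\]
Moreover, $K\leq K_0$ whenever $r\geq2$, and also when $r=1$ and $k\leq105$.
\item[(d)] {\bf Efficient data storage:} $A_rq$ can be stored in $\lceil\mathscr R\rceil\leq\mathscr R_0$ bits, where $\mathscr R=2\eta\log(2L\rho^r)$, and
\[
\mathscr E\leq2LK\|u\|_\infty2^{-\mathscr R/(2\eta)}
=2L(2\eta)^rK\|u\|_\infty2^{-\mathscr R_0/(2\eta)}.
\]
Both constants are independent of $\rho$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{comparison}
Theorem \ref{main} allows the eigenvalue $0$ and uses fewer bits. Outside the aliased case, its error constant is also independent of $\eta$. It departs from \cite[Theorem 3.5]{Lin19} at three points, each forced by a counterexample.
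\begin{enumerate}
\item For $r=1$, assertion (b) is false in the aliased case (Example \ref{ex1}).
\item For $r=1$ and large $k$, assertion (c) can fail with the constant $K_0$. In Example \ref{ex2}, our constant $K$ is attained up to a factor less than $4$.
\item For every $r$, the bound $C_0\|u\|_\infty2^{-\mathscr R_0/(2\eta)}$ can fail (Example \ref{ex3}). In \cite[Section 4.6]{Lin19}, $(2m)^{-r}$ is rewritten as $(\eta/2)^r\rho^{-r}$ instead of $(2\eta)^{-r}\rho^{-r}$. Correcting this replaces $C_0$ by $\eta^{2r}C_0=2L(2\eta)^rK_0$, and (d) gives that constant whenever $K\leq K_0$.
\end{enumerate}
\end{remark}

\section{Proof of Main Results}\label{proofs}

\subsection{Roadmap of the Proof}
We write $A_r$ as an average in Lemma \ref{average} and bound it from below on trigonometric sums in Proposition \ref{lower}. Outside the aliased case these two steps suffice, and the reader may go from them directly to Section \ref{finish}. Section \ref{aliased} deals with the one extra direction that appears in the aliased case.

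\subsection{Adapted Decimation as a Moving Average}

\begin{lemma}\label{average}
We have $A_r\Delta^r=\rho^{-r}\Delta^rD_\rho$. Moreover, for $w\in\CC^m$, extended by $w_n=0$ for $n\leq0$,
\begin{equation}\label{avg}
(A_rw)_s=\rho^{-r}\sum_{a\in P}w_{s\rho-|a|},\qquad1\leq s\leq\eta.
\end{equation}
If $s\geq r$, all indices in this sum are positive.
\end{lemma}

\begin{proof}
Each of $D_\rho\bar\Delta_\rho$, $\Delta D_\rho$, and $D_\rho(I-Z^\rho)$ sends $w$ to $(w_{s\rho}-w_{(s-1)\rho})_s$. By iteration,
\[
D_\rho\bar\Delta_\rho^r=\Delta^rD_\rho=D_\rho(I-Z^\rho)^r
=D_\rho(I+Z+\dots+Z^{\rho-1})^r\Delta^r.
\]
This gives both identities. The last claim follows from $|a|\leq r(\rho-1)$.
\end{proof}

\subsection{Lower Frame Bound Estimate}
In this subsection and the next, $\eta\geq3rk$, $\Lambda$ is a set of at most $k$ integers in $[-\eta/2,\eta/2]$, and $w=\sum_{\lambda\in\Lambda}b_\lambda e_\lambda$.

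\begin{proposition}\label{lower}
If the elements of $\Lambda$ are distinct modulo $\eta$, then
\[
\sum_{s=r}^\eta|(A_rw)_s|^2\geq\frac{2\eta}{3}\Big(\frac2\pi\Big)^{2r}\|b\|_2^2.
\]
\end{proposition}

\begin{proof}
Let $\mu_\lambda=\rho^{-1}\sum_{l=0}^{\rho-1}e^{2\pi\imath\lambda l/m}$ and $d_\lambda=\mu_\lambda^rb_\lambda$. For $s\geq r$, formula \eqref{avg} gives
\[
(A_rw)_s=p(s),\qquad\text{where}\quad p(s)=\sum_{\lambda\in\Lambda}d_\lambda e^{-2\pi\imath\lambda s/\eta}.
\]
We have $\sum_{s=1}^\eta|p(s)|^2=\eta\|d\|_2^2$ by Parseval's identity, and $|p(s)|^2\leq k\|d\|_2^2$ by Cauchy--Schwarz. Hence
\[
\sum_{s=r}^\eta|p(s)|^2\geq\big(\eta-(r-1)k\big)\|d\|_2^2\geq\frac{2\eta}3\|d\|_2^2.
\]
Finally, $\mu_0=1$, and for $0<|\lambda|\leq\eta/2$,
\[
|\mu_\lambda|=\frac{\sin(\pi|\lambda|/\eta)}{\rho\sin(\pi|\lambda|/m)}
\geq\frac{2|\lambda|/\eta}{\pi|\lambda|/\eta}=\frac2\pi.\qedhere
\]
\end{proof}

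\subsection{The Aliased Case}\label{aliased}
One combination of $e_{\eta/2}$ and $e_{-\eta/2}$ is annihilated by the rows $s\geq r$ of $A_r$. For $r\geq2$, the earlier rows detect it.

\begin{lemma}\label{sine}
Let $r,\rho\geq2$. There is a vector $g=\beta e_{\eta/2}+\bar\beta e_{-\eta/2}$ with $|\beta|=1/2$ such that $(A_rg)_s=0$ for $s\geq r$ and $\|A_rg\|_\infty\geq1/(2\pi r^2)$.
\end{lemma}

\begin{proof}
Let $c=r(\rho-1)/2$ and $s_0=\lceil(1+c)/\rho\rceil\in\{1,\dots,r\}$. Put
\[
t_n=\frac{n+c}\rho-s_0,\qquad g_n=\sin(\pi t_n).
\]
Then $g$ has the required form, and $|t_n|<1$ for $1\leq n\leq\rho$. The values of $|a|$, $a\in P$, are distributed symmetrically about $c$. Since the sine is odd, \eqref{avg} gives $(A_rg)_s=0$ for $s\geq r$.

The vector $f=(I+Z^\rho)g$ agrees with $g$ for $n\leq\rho$ and vanishes afterwards, and $A_rf=(I+Z)A_rg$ by \eqref{avg}. Fix $1\leq n\leq\rho$. Exactly $\rho^{r-1}$ tuples $a\in P$ satisfy $\rho\mid n+|a|$, and for them $1\leq(n+|a|)/\rho\leq r$. Among these tuples each coordinate is uniformly distributed, because $r\geq2$ and the congruence can be solved for a different coordinate. So $|a|$ has mean $c$ over them, and
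\[
\sum_{s=1}^r(s-s_0)(A_rf)_s
=\rho^{-r}\sum_{n=1}^\rho g_n\sum_{a:\,\rho\,\mid\,n+|a|}\Big(\frac{n+|a|}\rho-s_0\Big)
=\frac1\rho\sum_{n=1}^\rho t_n\sin(\pi t_n).
\]
The left side is at most $(r^2/2)\|A_rf\|_\infty\leq r^2\|A_rg\|_\infty$. Since $|t_n|<1$, the right side is at least $(\pi\rho)^{-1}\sum_{n=1}^\rho\sin^2(\pi t_n)$, which equals $1/(2\pi)$ because $\rho\geq2$.
\end{proof}

\begin{proposition}\label{lower2}
If $r,\rho\geq2$ and $\Lambda$ contains both $\pm\eta/2$, then
\[
\|b\|_2\leq5r^2(\pi/2)^r\|A_rw\|_2.
\]
\end{proposition}

\begin{proof}
Let $N=(\pi/2)^r\|A_rw\|_2$, so that $\|A_rw\|_\infty\leq N/2$. Write $w=w'+\gamma g$, where $w'$ has frequencies in $\Lambda\setminus\{-\eta/2\}$ and coefficient vector $b'$. The vectors $A_rw$ and $A_rw'$ agree for $s\geq r$. Thus \eqref{avg} and Proposition \ref{lower} give
\[
\|A_rw'\|_\infty\leq\|w'\|_\infty\leq\sqrt k\,\|b'\|_2\leq N\sqrt{3k/(2\eta)}\leq N/2.
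\]
It follows that $|\gamma|\,\|A_rg\|_\infty\leq N$, so $|\gamma|\leq2\pi r^2N$ by Lemma \ref{sine}. Therefore
\[
\|b\|_2\leq\|b'\|_2+|\gamma|/\sqrt2\leq\big(\tfrac12+\sqrt2\,\pi r^2\big)N\leq5r^2N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{finish}

\begin{proof}
Part (a) is immediate from \eqref{avg}. Apply Proposition \ref{lower}, or Proposition \ref{lower2} in the aliased case, to the expansion \eqref{expand}. In both cases we get
\[
\|x\|_2\leq\frac{K}{2^r\sqrt\eta}\|A_r\Phi x\|_2\qquad\text{for all }x\in\CC^k,
\]
which proves (b). By \eqref{sd} and Lemma \ref{average},
\[
x-Fq=(A_r\Phi)^\dagger A_r\Delta^ru=\rho^{-r}(A_r\Phi)^\dagger\Delta^rD_\rho u.
\]
Since $\|\Delta\|_2\leq2$ and $\|D_\rho u\|_2\leq\sqrt\eta\,\|u\|_\infty$, we obtain $\mathscr E\leq K\|u\|_\infty\rho^{-r}$.

To compare the constants, recall that $kC_{\phi_0}\leq1$ and $k\leq\eta$. For $r\geq2$ we have $5r^2\leq4\pi^r$, so in both cases
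\[
K\leq4\pi^{2r}\frac{\sqrt{k\eta}}{\sqrt{kC_{\phi_0}}}\leq\frac{4\pi^{2r}\eta}{kC_{\phi_0}}\leq K_0.
\]
For $r=1$, we have $(K/K_0)^2=3k^2C_{\phi_0}/(32\pi^2)\leq3k/(32\pi^2)$, which is less than $1$ if $k\leq105$. This proves (c).

By \eqref{avg}, $\rho^r(A_rq)_s$ is a sum of $N_s\leq\rho^r$ elements of $\mathscr A$, where $N_s$ does not depend on $q$. Its real and imaginary parts each take at most $(2L-1)N_s+1\leq2L\rho^r$ values. Hence $A_rq$ takes at most $(2L\rho^r)^{2\eta}=2^{\mathscr R}$ values. Part (d) now follows from (c), because $\rho^{-r}=2L\cdot2^{-\mathscr R/(2\eta)}$ and $\mathscr R_0-\mathscr R=2\eta r\log(2\eta)\geq1$.
\end{proof}

\appendix

\section{Necessity of the Corrections}\label{examples}

Each example below is a UGF with nonzero eigenvalues that satisfies \eqref{hyp}.

\begin{example}\label{ex1}
Let $r=1$, $k=2$, $\eta=6$, $\rho\geq2$, $\Omega=\operatorname{diag}(3,-3)$, and $\phi_0=(1,1)^t/\sqrt2$. By \eqref{avg}, both columns of $A_1\Phi$ are multiples of $((-1)^s)_s$, so $A_1\Phi$ is not a frame. The same argument applies to every aliased UGF when $r=1$; compare \cite[Proposition 4.3]{Lin18}.
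\end{example}

\begin{example}\label{ex2}
Let $r=1$, $\eta=4k$, $\lambda_j=2j$, and $\phi_0=k^{-1/2}\sum_jv_j$, and let $\rho$ be odd. For $x=0$, the greedy scheme gives $q_n=(-1)^{n-1}\alpha$, where $\alpha$ is an element of $\mathscr A$ nearest to $0$, and $\|u\|_\infty=|\alpha|$. Then
\[
(A_1q)_s=(-1)^{s-1}\alpha/\rho,\qquad
(A_1\Phi v_k)_s=(-1)^s\mu_{\eta/2}/\sqrt k.
\]
Hence $Fq=-\sqrt k\,\alpha v_k/(\rho\mu_{\eta/2})$. Since $|\mu_{\eta/2}|\leq1$,
\[
\mathscr E\geq\sqrt k\,\|u\|_\infty\rho^{-1}.
\]
Here $K_0=4\pi^2$, so the estimate with $K_0$ fails for $k>16\pi^4$. Our constant is $K=\pi\sqrt{3k/2}<4\sqrt k$.
\end{example}

\begin{example}\label{ex3}
Fix any $r$. Let $k=\rho=1$ and $\phi_0=1$, let $m=\eta\geq3r$ be even, and let $\lambda_1=m/2$. Then $A_r=I$, and $Fq=m^{-1}\sum_n(-1)^nq_n$ has real part in $(\delta/m)\ZZ$. For $x=\delta/(2m)$, every $q\in\mathscr A^m$ therefore gives $\mathscr E\geq\delta/(2m)$. On the other hand,
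\[
C_0\|u\|_\infty2^{-\mathscr R_0/(2\eta)}=4\pi^{2r}\|u\|_\infty m^{-r-1}.
\]
For a stable scheme, this is less than $\delta/(2m)$ once $m$ is large. The greedy scheme with $L=2^{r-1}$ is stable on these inputs. Indeed, by induction, the number being rounded has real and imaginary parts of size at most $\delta/2+(2^r-1)\delta/2=L\delta$, so those of $u_n$ have size at most $\delta/2$.
\end{example}

\end{document}
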